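# On the Order of Convergence of Interior-Point Methods to the Center of the Solution Set: A Series-Parallel Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Tapia expected that a primal-dual interior-point method must give up speed in order to converge to the center of the solution set. We determine the linear programs for which this is so. Assume that strictly feasible points exist and that the central path is not a half-line. Consider runs of the generic primal-dual algorithm whose duality gap and relative deviation from the path tend to zero. The answer depends only on the number of bounded cells that the coordinate hyperplanes cut out of the affine hull of the solution set.

If there is one such cell, which means that an associated matroid is series-parallel, then a polynomial algorithm converges to the center with R-order 2 per Newton step. This is best possible even for the duality gap. On every other program the best order is $\sqrt[3]4$, and we find the exact trade-off between the order of the gap and the order of the iterates. These last limits hold for almost every starting point and all parameter choices of subexponential bit length, provided that the steps are damped or the run stays near the end of the path.

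**Keywords:** Linear programming, Primal-dual interior-point algorithms, Center of the solution set, Order of convergence, Hyperplane arrangements, Series-parallel matroids.

**Abbreviated Title:** On the Order of Convergence to the Center

## 1 Introduction

Let $A$ be an $m\times n$ matrix of rank $m<n$. We study the linear program

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{1.1}$$

together with its dual, whose slack vector is denoted by $y$. Put

$$\mathcal A=\{z=(x,y): Ax=b,\ y-c\in\operatorname{range}A^T\},\qquad \mu=\mu(z)=x^Ty/n .$$

Products and quotients of vectors are taken componentwise, and $e$ is the vector of ones. Positive points of $\mathcal A$ are called strictly feasible, and we assume throughout that they exist.

The solution set $\mathcal S=\{z\in\mathcal A: z\ge0,\ \mu(z)=0\}$ is then a polytope. The indices split into two sets $I_x$ and $I_y$ such that, in the relative interior of $\mathcal S$, the positive variables are exactly $x_i$ for $i\in I_x$ and $y_i$ for $i\in I_y$.

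Fix $w>0$ with $e^Tw=n$. The *$w$-center* $z^w=(x^w,y^w)$ is the maximizer over $\mathcal S$ of

$$\sum_{i\in I_x}w_i\ln x_i+\sum_{i\in I_y}w_i\ln y_i .$$

The *$w$-path* consists of the strictly feasible points with $xy=\mu w$. It tends to $z^w$ as $\mu\to0$ (McLinden [10]). For $w=e$ these are the analytic center and the central path.

We work in the framework of Zhang and Tapia [16].

**Algorithm 1 (Generic Primal-Dual Algorithm)**

*Start from a strictly feasible $z^0$. For $k=0,1,2,\dots$, with $\mu_k=\mu(z^k)$:*

1. *Select $\sigma^k\in[0,1]$.*
2. *Find $\Delta x\in\ker A$ and $\Delta y\in\operatorname{range}A^T$ with $y^k\Delta x+x^k\Delta y=\sigma^k\mu_kw-x^ky^k$.*
3. *Select $\alpha^k\in(0,1]$ such that $z^{k+1}=z^k+\alpha^k(\Delta x,\Delta y)$ is positive.*

A sequence produced in this way is called a *run*. A step is *damped* if $\alpha^k<1$. The R-orders of the duality gap and of the convergence to the center are

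$$p=\liminf_{k\to\infty}\max\Big\{1,\ln\frac1{\mu_k}\Big\}^{1/k},\qquad q=\liminf_{k\to\infty}\max\Big\{1,\ln\frac1{\|z^k-z^w\|}\Big\}^{1/k}. \tag{1.2}$$

Zhang and Tapia [16] considered runs in a wide neighborhood of the path with $\sigma^k$ and $\alpha^k$ bounded away from zero. They showed that the only possible limit is $z^w$. When $\sigma^k\to0$ quickly, the iterates converge under the conditions of Tapia, Zhang and Ye [13], but the limit need not be the center. In their closing remarks, Zhang and Tapia expressed the belief that reaching the center really does cost speed.

Several later papers bear on this question. Bonnans and Gonzaga [1] proved convergence to the center for many algorithms that do not reduce the gap too fast. Gonzaga and Tapia [4] proved it for the Mizuno–Todd–Ye algorithm, whose gap converges quadratically over pairs of Newton steps. The simplified version of that algorithm has superlinearly convergent iterates but may miss the center [5, 11]. González-Lima, Tapia and Potra [6] computed the center by shrinking the neighborhood of the path. Luo, Sturm and Zhang [9] combined shrinking neighborhoods with superlinear convergence, even for semidefinite programs, with a guaranteed order below $\sqrt2$ per Newton step. These results analyze particular algorithms. They do not say how fast the center of a given program can be approached.

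We answer that question in terms of a combinatorial invariant. Remove from the affine hull of $\mathcal S$ the hyperplanes $x_i=0$ $(i\in I_x)$ and $y_i=0$ $(i\in I_y)$. The connected components that remain are called *cells*. The relative interior of $\mathcal S$ is a bounded cell, and everything depends on whether there is a second one.

Suppose that the $w$-path is not a half-line. This holds, for example, when the primal feasible set is bounded and the objective is not constant on it. Consider runs with $\mu_k\to0$ and $x^ky^k/\mu_k\to w$, which is the condition of Lemma 2.1 in [16]. All such runs have $q\le p\le2$. In the next section we prove the following.

- If there is only one bounded cell, then $p=q=2$ is attained.
- Otherwise the best pairs $(p,q)$ form the curve that is piecewise linear in logarithmic coordinates and has the vertices
$$\big(2^{1-1/j},\ (j+1)^{1/j}\big),\qquad j=3,4,5,\dots \tag{1.3}$$
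It runs from $(\sqrt[3]4,\sqrt[3]4)$ to $(2,1)$.

The impossibility of passing this curve is proved for almost every starting point, for parameters of subexponential bit length, and for runs that are damped or stay near the end of the path. It applies to each program with a second bounded cell, and it allows the parameters to be chosen with full knowledge of $z^w$.

The reason for the dichotomy is as follows. With one bounded cell, Newton's method for the center terminates finitely. With a second one, the center of that cell produces an invariant plane on which convergence is slower. This plane lies at $\mu=0$, where no run ever goes, and we use complex analysis to transfer its behavior to almost all actual runs.

## 2 Main Results

We first fix some notation. Let $\bar w=w/\min_iw_i$, and give $\mathbf R^n$ the inner product $\langle a,a'\rangle=\sum\bar w_ia_ia_i'$. Norms and orthogonal complements in $\mathbf R^n$ refer to this product, and norms of complex vectors refer to its Hermitian extension. Since $\bar w\ge e$,

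$$\|aa'\|\le\|a\|\,\|a'\|,\qquad \max_i|a_i|\le\|a\|\le\sum_i\bar w_i|a_i| .$$

The deviation from the path is measured by

$$r=\frac{xy}{\mu w}-e,\qquad \delta(z)=\|r\| .$$

Note that $\langle r,e\rangle=0$. Unless stated otherwise, $C$ denotes a positive constant that depends only on the program and on $w$, and may change from line to line.

We treat the large and the small variables separately, as in [1], and divide the small ones by $\mu$, as in [7, 12]. Define linear maps $D,E:\mathbf R^n\to\mathbf R^{2n}$ as follows. For $i\in I_x$, the $(x_i,y_i)$ entries of $Da$ are $(x_i^wa_i,0)$, and those of $Ea$ are $(0,w_ia_i/x_i^w)$. For $i\in I_y$, exchange the roles of $x$ and $y$. The ranges of $D$ and $E$ are complementary, and $z^w=De$. Put

$$\mathcal T=\ker A\times\operatorname{range}A^T,\qquad L=\{\xi: D\xi\in\mathcal T\}.$$

The affine hull of $\mathcal S$ is $D(e+L)$. We therefore identify the cells with the components of $\{\xi\in L:1+\xi_i\ne0\text{ for all }i\}$. The optimality condition for $z^w$ says that $e\in L^\perp$. Let $P$ and $Q$ be the orthogonal projections onto $L$ and $L^\perp$.

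**Lemma 2.1** *There is a linear map $K:L^\perp\to L^\perp$ such that*

$$z=D(e+\xi)+\mu E(e+v),\qquad \xi=u+\mu K(e+v), \tag{2.1}$$

*defines smooth coordinates $\zeta=(\mu,u,v)\in(0,\infty)\times L\times(L^\perp\cap e^\perp)$ on $\{z\in\mathcal A:\mu(z)>0\}$. For strictly feasible $z$ with $\mu\le1$ and $\delta=\delta(z)\le1$,*

$$C^{-1}(\mu+\|u\|)\le\|z-z^w\|\le C(\mu+\|u\|), \tag{2.2}$$

$$\|u\|^2+\|v\|^2\le(\delta+2\delta^2)^2+C\mu . \tag{2.3}$$

*If the $w$-path is not a half-line, then $Ke\neq0$.*

**Proof:** Consider the nondegenerate form $[z,z']=x^Ty'+y^Tx'$. Each of $\mathcal T$ and $\operatorname{range}D$ is its own orthogonal complement for this form. Hence their sum is the complement of their intersection $DL$. Since $[D\xi,Ea]=\sum w_i\xi_ia_i$, the vector $Ea$ lies in this sum exactly when $a\in L^\perp$.

For such $a$, let $Ka$ be the unique vector in $L^\perp$ with $DKa+Ea\in\mathcal T$. The form vanishes on $\mathcal T$, so $\langle Ka,a\rangle=0$.

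Every $z\in\mathcal A$ with $\mu(z)=\mu>0$ thus has a unique representation (2.1) with $u\in L$ and $v\in L^\perp$. For any such representation,

$$xy=\mu w(e+\xi)(e+v),\qquad\langle\xi,e+v\rangle=0 .$$

So $x^Ty=n\mu$ holds exactly when $\langle e,v\rangle=0$. This gives the coordinates. If $Ke=0$, the points $(\mu,0,0)$ form the $w$-path, which is then a half-line.

Now let $z>0$ and $\mu\le1$. The conditions $v>-e$ and $\langle e,v\rangle=0$ bound $v$. The conditions $\xi>-e$ and $\langle e,u\rangle=0$ then bound $u$. We have $\|u\|\le\|\xi\|\le\|u\|+C\mu$ and $\|e+v\|\ge\|e\|$, which gives (2.2).

Finally, $r=\xi+v+\xi v$ and $|\langle\xi,v\rangle|\le C\mu$. If $\xi_iv_i>0$, then $|\xi_i|\le|r_i|$ and $|v_i|\le|r_i|$. Therefore

$$\|\xi v\|\le\sum\bar w_i|\xi_iv_i|=2\sum\bar w_i\max\{\xi_iv_i,0\}-\langle\xi,v\rangle\le2\delta^2+C\mu .$$

Hence $\|\xi+v\|\le\delta+2\delta^2+C\mu$. Since $\|u\|^2+\|v\|^2\le\|\xi+v\|^2+C\mu$, we obtain (2.3). □

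For a step with parameters $(\sigma,\alpha)$ we write

$$\theta=\alpha\sigma,\qquad\rho=1-\alpha+\theta,\qquad\lambda=\theta/\rho .$$

The new value of $\mu$ is $\rho\mu$, so $\rho>0$ in any run. All three numbers lie in $[0,1]$.

We shall also need complex values of $\zeta$. Let $|\zeta|=\max\{|\mu|,\|u\|,\|v\|\}$. Let $\Omega$ be the set in the complexification of $\mathbf R\times L\times L^\perp$ given by

$$|\mu|\le\mu_*,\qquad\|u\|\le\tfrac18,\qquad\|v\|\le\tfrac18,$$

where $\mu_*>0$ is a sufficiently small constant.

**Lemma 2.2** *There are maps $G$ and $H$, holomorphic near $\Omega$ and independent of $(\sigma,\alpha)$, such that a step from a strictly feasible point with $\zeta\in\Omega$ is given by*

$$\begin{aligned}\mu^+&=\rho\mu,\\ u^+&=(1-\theta)u+\theta PG(\zeta)+(1-\rho)\mu PH(\zeta),\\ v^+&=(1-\lambda)v+\lambda QG(\zeta)+(\rho^{-1}-1)\mu QH(\zeta).\end{aligned} \tag{2.4}$$

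*For some constant $C_0\ge1$, the following hold on $\Omega$:*

$$\|G\|\le2\|u\|\|v\|+C_0|\mu|,\qquad\|H\|\le C_0,\qquad\|H-Ke\|\le C_0|\zeta| . \tag{2.5}$$

**Proof:** Substitute (2.1) into $y(x^+-x)+x(y^+-y)=\alpha(\sigma\mu w-xy)$ and divide by $\mu w$. This gives

$$(e+v)(\xi^+-\xi)+(e+\xi)\big(\rho(e+v^+)-(1-\alpha)(e+v)\big)=\theta e .$$

Put $U=u^+-(1-\theta)u\in L$ and $V=\rho v^+-(1-\alpha)v\in L^\perp$. The equation becomes

$$(e+v)\big(\xi^+-(1-\theta)\xi\big)+(e+\xi)V=\theta\xi v,$$

where, by (2.1),

$$\xi^+-(1-\theta)\xi=U+\mu K\big(V+\theta e-(1-\rho)(e+v)\big).$$

Define the linear map $Ja=(e+v)(Pa+\mu KQa)+(e+\xi)Qa$. For small $\mu_*$ we have $\|J-I\|\le\|u\|+\|v\|+C|\mu|\le\frac12$ on $\Omega$. Set

$$G=J^{-1}\big(\xi v-\mu(e+v)Ke\big),\qquad H=J^{-1}\big((e+v)K(e+v)\big).$$

Then $U+V=\theta G+(1-\rho)\mu H$, and projecting gives (2.4). The bounds (2.5) follow from $\|J^{-1}\|\le2$ and $\|J-I\|\le C|\zeta|$. □

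For $\mu=0$ and $\sigma=\alpha=1$, the step (2.4) reduces to the map $T:(u,v)\mapsto(u^+,v^+)$ defined near the origin of $L\times L^\perp$ by

$$(e+v)u^++(e+u)v^+=uv . \tag{2.6}$$

This is Newton's method for the equations $(e+u)(e+v)=e$ of the center. These equations have a solution in every bounded cell, a known fact (see Varchenko [14] and De Loera, Sturmfels and Vinzant [3]). We need it in the following form.

**Lemma 2.3** *There is more than one bounded cell if and only if there are nonzero $f\in L$ and $g\in L^\perp$ with $fg=f+g$. In that case, for $s,t>0$ with $(0,sf,tg)\in\Omega$,*

$$G(0,sf,tg)=\kappa(f+g),\qquad\kappa=\frac{st}{1+s+t}. \tag{2.7}$$

**Proof:** On a bounded cell not containing $0$, the function $\sum w_i\ln|1+\xi_i|$ has a maximizer $-f\neq0$. Stationarity gives $e/(e-f)\in L^\perp$. Put $g=e-e/(e-f)$. Then $(e-f)(e-g)=e$, which is the equation $fg=f+g$.

Conversely, suppose that $f$ and $g$ are given. On the cell containing $-f$, all products $(1-g_i)(1+\xi_i)$ are positive. Their weighted sum $\langle e-g,e+\xi\rangle$ is constant, so the cell is bounded. Moreover

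$$0=\langle f,g\rangle=-\sum\bar w_if_i^2/(1-f_i).$$

Hence some $1-f_i$ is negative, and the cell does not contain $0$.

Finally, at $(0,sf,tg)$ we have $J(f+g)=(e+tg)f+(e+sf)g=(1+s+t)fg$. This proves (2.7). □

Let $\mathcal M$ be the matroid on $\{0,1,\dots,n\}$ represented by the linear forms $\xi_0,\ \xi_0+\xi_1,\dots,\xi_0+\xi_n$ on $\mathbf R\times L$. We use two classical results.

- The number of bounded cells equals the beta invariant of $\mathcal M$ (Zaslavsky [15]).
- A matroid with at least two elements has beta invariant $1$ if and only if it is *series-parallel*, meaning that it is obtained from a two-element circuit by series and parallel extensions (Brylawski [2]).

**Theorem 2.1** *The following are equivalent.*

- (a) *There is only one bounded cell.*
- (b) *The matroid $\mathcal M$ is series-parallel.*
- (c) *$T^n=0$ near the origin; that is, Newton's method (2.6) finds the center exactly within $n$ steps.*
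- (d) *$T^k=0$ near the origin for some $k$.*

**Proof:** The two quoted results give the equivalence of (a) and (b). Clearly (c) implies (d). If (a) fails, then (2.7) shows that $T^k(sf,tg)\ne0$ for all $k$ and all small $s,t>0$. So (d) implies (a).

We prove that (a) implies (c) by induction on $n$, for arbitrary positive weights and any subspace $L\perp e$. If $n=1$, then $L=\{0\}$, so $uv=0$ and $T=0$.

Let $n\ge2$. We claim that a series-parallel matroid with at least three elements has a two-element circuit or cocircuit that avoids any prescribed element. With three elements, every pair is a circuit or every pair is a cocircuit. With more elements, take the pair created by the last extension, unless it contains the prescribed element. In that case, apply induction to the previous matroid, avoiding the element that was extended. The pair so obtained remains a circuit or cocircuit after the extension. This proves the claim.

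Take such a pair $\{i,j\}$ in $\mathcal M$ avoiding $0$. Let $d$ have entries $d_i=1/w_i$ and $d_j=-1/w_j$, and zeros elsewhere.

- If the pair is a circuit, then $\xi_i=\xi_j$ on $L$, so $d\in L^\perp$.
- If it is a cocircuit, then some nonzero $\xi\in L$ is supported on $\{i,j\}$. Since $\xi\perp e$, we get $d\in L$.

In either case, one of $L$ and $L^\perp$ is contained in $d^\perp=\{a:a_i=a_j\}$.

Identify $d^\perp$ with $\mathbf R^{n-1}$ by merging the two coordinates and adding their weights. The orthogonal projection $R$ onto $d^\perp$ replaces $a_i$ and $a_j$ by their weighted mean. The spaces $RL\subset L$ and $RL^\perp\subset L^\perp$ are orthogonal complements in $d^\perp$. By the criterion in Lemma 2.3, whose proof uses only $L\perp e$, the space $RL$ also has just one bounded cell. Let $T'$ be its Newton map.

We have $R(aa')=(Ra)(Ra')$ whenever one factor lies in $d^\perp$. This applies to all $a\in L$ and $a'\in L^\perp$. Applying $R$ to (2.6) therefore gives $RT=T'R$.

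By induction, after $n-1$ steps we have $Ru=Rv=0$. One of $u$ and $v$ lies in $d^\perp$ and so is zero. Hence $uv=0$, and the next step gives $(0,0)$. □

We next describe the curve (1.3) and an algorithm that attains it. Let $h$ be the concave, piecewise linear function on $[0,\infty)$ that interpolates $\ln(1+l)$ at the integers $l\ge0$. Define

$$\Psi(\varphi)=\varphi\,h(1/\varphi),\qquad\Psi(0)=0,\qquad\Phi(p)=\exp\Psi(1-\log_2p)\quad(1\le p\le2). \tag{2.8}$$

The function $\Psi$ is continuous and nondecreasing on $[0,\infty)$, so $\Phi$ is nonincreasing. The graph of $\Phi$ over $[\sqrt[3]4,2]$ is the curve (1.3). In particular, $\Phi(\sqrt[3]4)=\sqrt[3]4$ and $\Phi(2)=1$.

The parameter $\varphi$ will be the frequency of centering steps. We use the index sets

$$\mathcal I_\varphi=\{\lfloor j/\varphi\rfloor-1:j\ge1\}\quad(0<\varphi\le\tfrac13),\qquad\mathcal I_0=\{nj^2+i: j\ge1,\ 0\le i<n\}.$$

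Below, a power of two may have a negative exponent. Let $\gamma$ be the largest power of two not exceeding $0.1/\|e\|$, where $\|e\|^2=n/\min_iw_i$.

**Algorithm 2**

*Given $\varphi\in[0,\frac13]$ and a strictly feasible $z^0$ with $\delta(z^0)\le0.1$, run Algorithm 1 with the following choices.*

1. *Let $\epsilon_k$ be the largest power of two not exceeding $\min\{\gamma,\mu_k^2\}$. Set $\alpha^k=1-\epsilon_k$.*
2. *If $k\in\mathcal I_\varphi$, set $\sigma^k=1-\epsilon_k$.*
3. *Otherwise let $\hat\sigma$ be the smallest power of two that is at least $\mu_k^{1-1/\sqrt{k+1}}$. Set $\sigma^k=\hat\sigma$ if $\hat\sigma\le\frac12$ and the resulting point is strictly feasible with $\delta\le0.1$. If not, set $\sigma^k=1-\gamma$.*

Each iteration needs one matrix factorization. No knowledge of $I_x$, $I_y$ or any condition number is used.

**Lemma 2.4** *Algorithm 2 is well defined and reaches $\mu_k\le\varepsilon\mu_0$ in $O(\|e\|\ln(1/\varepsilon))$ iterations for $\varepsilon\le\frac12$. It satisfies $\delta(z^k)\to0$,*

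$$\ln(1/\mu_k)=2^{(1-\varphi)k+o(k)},\qquad p=2^{1-\varphi},\qquad q\ge\Phi(p).$$

*If $\varphi=0$ and there is only one bounded cell, then $q=2$.*

**Proof:** Constants in this proof may depend on $\varphi$.

We start with the usual short-step estimate. Let $\delta=\delta(z)\le0.1$ and $1-\gamma\le\sigma\le1$, and put $\hat r=\Delta x\Delta y/(\sigma\mu w)$. The vectors $(y/x)^{1/2}\Delta x$ and $(x/y)^{1/2}\Delta y$ are orthogonal in the Euclidean sense, and their sum is $(\sigma\mu w-xy)/(xy)^{1/2}$. Hence

$$\|\hat r\|\le\sum\bar w_i|\hat r_i|\le\frac1{2\sigma}\sum\bar w_i\frac{(1-\sigma+r_i)^2}{1+r_i}\le\frac{\gamma^2\|e\|^2+\delta^2}{2\sigma(1-\delta)}<0.1 .$$

For every $\alpha\in[0,1]$,

$$x^+y^+=\mu w\big((1-\alpha)(e+r)+\theta(e+\alpha\hat r)\big)>0 .$$

By continuity in $\alpha$ we get $z^+>0$. Also $r^+=(1-\lambda)r+\lambda\alpha\hat r$, so $\delta(z^+)\le0.1$. Thus the algorithm is well defined.

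At least half of the first $k$ indices lie outside $\mathcal I_\varphi$, and each of these has $\rho\le1-0.9\gamma$. This gives the iteration bound. Since at most $n$ consecutive indices lie in $\mathcal I_\varphi$, it also gives

$$\sum_{i\ge k}\mu_i\le C\mu_k,\qquad\nu_k:=\mu_k^{1/\sqrt{k+1}}\to0 .$$

By (2.3), $\zeta_k\in\Omega$ for large $k$. For such $k$, every step that is taken or tried has $\mu_k/\rho\le\mu_k/\sigma\le\nu_k$ and $1-\lambda=\epsilon_k/\rho\le\nu_k$. If $k\in\mathcal I_\varphi$, then also $1-\theta\le2\mu_k^2$. Lemma 2.2 therefore gives

$$\|u^+\|\le\|u_k\|+C\mu_k,\qquad\|v^+\|\le2\|u_k\|\|v_k\|+C\nu_k, \tag{2.9}$$

$$\|u^+\|\le2\|u_k\|\|v_k\|+C\mu_k\le\tfrac14\|u_k\|+C\mu_k\qquad(k\in\mathcal I_\varphi). \tag{2.10}$$

It follows that $u_k\to0$, and then that $v_k\to0$. The coordinates of the trial points also tend to zero. Hence $\delta(z^k)\to0$, and $\hat\sigma$ is accepted for all large $k\notin\mathcal I_\varphi$.

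Consequently $\ln\mu_{k+1}/\ln\mu_k$ tends to $2$ outside $\mathcal I_\varphi$ and to $1$ on $\mathcal I_\varphi$. This set has density $\varphi$. So both $\ln(1/\mu_k)$ and $\ln(1/\nu_k)$ equal $p^{k+o(k)}$, with $p=2^{1-\varphi}$.

Suppose that $\varphi>0$. Put $k_j=\lfloor j/\varphi\rfloor$ and $l_j=k_{j+1}-k_j$. Let $Z_j=\max\{\|u_{k_j}\|,\|v_{k_j}\|\}$, and let $\bar\nu_j$ be the largest $\nu_k$ with $k_j\le k<k_{j+1}$. For large $j$ and $0\le i<l_j$, (2.9) gives

$$\|u_{k_j+i}\|\le Z_j+C\bar\nu_j,\qquad\|v_{k_j+i}\|\le C(Z_j^{i+1}+\bar\nu_j). \tag{2.11}$$

The last index of the block lies in $\mathcal I_\varphi$, so $Z_{j+1}\le C(Z_j^{l_j+1}+\bar\nu_j)$.

Let $\Pi_j=\prod_{i<j}(l_i+1)$. Each $l_i$ equals $\lfloor1/\varphi\rfloor$ or $\lfloor1/\varphi\rfloor+1$, and $h$ is linear between these values. Hence

$$\Pi_j=\exp\big(j\,h(k_j/j)\big)=\Phi(p)^{k_j+o(k_j)}.$$

Also $\Phi(p)\le p$, because $p\ge\sqrt[3]4$. Fix $\varepsilon\in(0,1)$ and put $Y_j=\ln(1/Z_j)$, which tends to infinity. For all large $j$,

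$$Y_{j+1}\ge\min\big\{(1-\varepsilon)(l_j+1)Y_j,\ (1-\varepsilon)^{j+1}\Pi_{j+1}\big\}.$$

By induction, $Y_j$ is eventually at least a positive multiple of $(1-\varepsilon)^j\Pi_j$. Since $\varepsilon$ is arbitrary, (2.11) and (2.2) give $q\ge\Phi(p)$.

For $\varphi=0$ the inequality $q\ge\Phi(2)=1$ is trivial. Suppose in addition that there is only one bounded cell. A step with $k\in\mathcal I_0$ maps $(u_k,v_k)$ to $T(u_k,v_k)+O(\mu_k)$, and $T$ is Lipschitz near the origin. By Theorem 2.1, for large $j$ the $n$ steps beginning at $nj^2$ leave $\|u\|\le C\mu_{nj^2}$.

By (2.9), a bound of this form persists at all later iterations. At iteration $k$, the last completed group of $n$ such steps began at $k-O(\sqrt k)$. Hence $q=2$. □

We turn to the limits on the order. The next lemma shows that parameters which keep one real run near the center also keep a whole complex ball of starting points inside $\Omega$.

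Let $0<\bar\mu\le\eta$. Call a string $\pi=(\sigma^j,\alpha^j)_{0\le j<k}$ *admissible for $\bar\mu$* if some finite run uses it and satisfies

$$\bar\mu/2<\mu_0\le\bar\mu,\qquad|\zeta_j|\le\eta\quad(0\le j\le k).$$

Put $\|\zeta\|_*=\max\{|\mu|/\bar\mu,\ \|u\|/\eta,\ \|v\|/\eta\}$.

**Lemma 2.5** *Suppose that $Ke\ne0$. There is $\eta>0$ such that the following hold for every $\bar\mu\in(0,\eta]$.*

- (a) *Every finite run as above satisfies $\mu_{j+1}\ge\mu_j^2$ for $j<k$.*
- (b) *If $\pi$ is admissible for $\bar\mu$, then the iteration (2.4) with parameters $\pi$ stays in $\Omega$ from every complex $\zeta_0'$ with $\|\zeta_0'\|_*\le13$.*

**Proof:** Take a run that makes $\pi$ admissible, and define

$$\tau_0=0,\qquad\tau_{j+1}=(1-\lambda_j)\tau_j+(\rho_j^{-1}-1)\mu_j .$$

Let $\chi(a)=\langle a,Ke\rangle/\|Ke\|^2$, so that $\chi(Qa)=\chi(a)$. For small $\eta$, (2.5) gives

$$\chi(H(\zeta_j))\ge\tfrac12,\qquad|\chi(G(\zeta_j))|\le C_1\eta,\qquad|\chi(v_j)|\le C_1\eta,$$

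with $C_1$ independent of $\eta$. Induction in (2.4) yields $\chi(v_j)\ge\tau_j/2-C_1\eta$. Hence $0\le\tau_j\le4C_1\eta$. In particular,

$$\mu_j^2/\mu_{j+1}=\mu_j/\rho_j\le\tau_{j+1}+\mu_j\le(4C_1+1)\eta .$$

This proves (a) for small $\eta$.

The complex iterates satisfy $|\mu_j'|\le26\mu_j$. As long as $\zeta_j'\in\Omega$, (2.4) and (2.5) give

$$\|u_{j+1}'\|\le(1-\tfrac34\theta_j)\|u_j'\|+26C_0\eta\,\theta_j+26C_0(\mu_j-\mu_{j+1}),$$

$$\|v_{j+1}'\|\le(1-\lambda_j)\|v_j'\|+\lambda_j\big(\tfrac14\|u_j'\|+26C_0\eta\big)+26C_0(\rho_j^{-1}-1)\mu_j .$$

By induction,

$$\|u_j'\|\le35C_0\eta+26C_0(\mu_0-\mu_j)\le61C_0\eta,\qquad\|v_j'\|\le42C_0\eta+26C_0\tau_j .$$

All these bounds are $O(\eta)$, uniformly in $k$, $\pi$ and $\bar\mu$. So for small $\eta$ the iterates never leave $\Omega$. □

Fix this $\eta$. Call a step *centering* if $\theta>\frac12$. Let $N(\pi)$ be the number of centering steps in $\pi$.

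**Lemma 2.6** *Let $f$ and $g$ be as in Lemma 2.3. Fix $s_0>0$ such that $\zeta^\circ=(0,s_0f,s_0g)$ satisfies $|\zeta^\circ|\le\eta$. For every admissible string $\pi$ of $k\ge1$ steps, the iteration (2.4) from $\zeta^\circ$ gives $u_k=s_kf$ with $s_k>0$ and*

$$\ln\frac1{\|u_k\|}\le\Gamma(\pi):=Ck\exp\Big(k\,\Psi\Big(\frac{N(\pi)+1}k\Big)\Big).$$

**Proof:** By (2.4) and (2.7), the iterates have the form $(0,sf,tg)$, with

$$s^+=(1-\theta)s+\theta\kappa,\qquad t^+=(1-\lambda)t+\lambda\kappa .$$

Here $0<\kappa<\min\{s,t\}$ and

$$1+\frac1\kappa=\Big(1+\frac1s\Big)\Big(1+\frac1t\Big).$$

Put $\hat s=\ln(1+1/s)$ and $\hat t=\ln(1+1/t)$. Every step satisfies $\max\{\hat s^+,\hat t^+\}\le\hat s+\hat t$. A step that is not centering has $s^+\ge s/2$, and so $\hat s^+\le\hat s+1$.

Cut $\pi$ after each centering step. This gives $N+1$ blocks, where $N=N(\pi)$ and the last block may be empty. Their lengths $l_0,\dots,l_N$ sum to $k$.

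Suppose that a block of length $l$ begins with $\max\{\hat s,\hat t\}=Y$. Before each of its steps, $\hat s\le Y+l$. Each step raises $\hat t$ by at most this amount, so the block ends with

$$\max\{\hat s,\hat t\}\le Y+l(Y+l)\le(l+1)(Y+l).$$

Induction over the blocks, followed by the concavity of $h$, gives

$$\hat s_k\le(\hat s_0+k)\prod_{i=0}^N(l_i+1)\le(\hat s_0+k)\exp\Big((N+1)\,h\Big(\frac k{N+1}\Big)\Big).$$

Since $\ln(1/\|u_k\|)\le\hat s_k+C$, the lemma follows. □

To state the main theorem, fix $\beta>0$ so small that every strictly feasible point with $\mu\le\beta$ and $\delta\le\beta$ has $|\zeta|\le\eta$. This is possible by (2.3).

Also fix a prefix-free binary code for some countable set of pairs $(\sigma,\alpha)$. We require only that pairs with entries of the form $2^{-i}$ or $1-2^{-i}$, where $1\le i\le j$, have code words of $O(\log(j+1))$ bits. For example, one may encode sums of two floating-point numbers with mantissas and exponents of variable length.

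**Theorem 2.2** *Suppose that the $w$-path is not a half-line. Consider the following assumptions on a run of Algorithm 1.*

**A1** $\mu_k\to0$ *and* $\delta(z^k)\to0$.

**A2** *Each pair $(\sigma^k,\alpha^k)$ has a code word, and its length is at most $\exp(o(k))$.*

**A3** *Either every step is damped, or $\mu_k\le\beta$ and $\delta(z^k)\le\beta$ for all $k$.*

*Then:*

1. *Every run satisfying A1 has $q\le p\le2$.*
2. *If there is only one bounded cell, then from every strictly feasible point there is a run satisfying A1–A3 with $p=q=2$.*
3. *For every $p_0\in[\sqrt[3]4,2]$, from every strictly feasible point there is a run satisfying A1–A3 with $p=p_0$ and $q\ge\Phi(p_0)$.*
4. *If there is more than one bounded cell, then for Lebesgue-almost every strictly feasible $z^0\in\mathcal A$, every run from $z^0$ satisfying A1–A3 has*
$$q\le\min\{p,\Phi(p)\}\le\sqrt[3]4 .$$
*Such a run has $q=1$ if $p=2$ or if $\mu_{k+1}/\mu_k\to0$.*

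**Proof:** Deleting finitely many initial iterates does not change $p$ or $q$, and it preserves A2. Under A1, (2.3) shows that $\zeta_k\to0$. Statement 1 now follows from (2.2) and Lemma 2.5(a).

For statements 2 and 3 we first bring the starting point into the region $\delta\le0.1$. Steps with $\sigma=\frac12$ and small $\alpha$ are Euler steps for the flow $\dot z=(\Delta x,\Delta y)$. Along this flow, $\dot\mu=-\mu/2$ and $\dot r=-r/2$. Feasible points with bounded gap form a bounded set [16]. So on bounded time intervals the flow stays in a compact set of strictly feasible points. Hence finitely many steps with $\alpha=2^{-i}$, for $i$ large, reach $\delta\le0.1$.

We then apply Algorithm 2. Its steps are damped, and by Lemma 2.4 its $k$th pair of parameters needs $O(k)$ bits. The same lemma gives A1 and the stated orders.

For statement 4 we use Cartan's minimum modulus estimate (Levin [8], Chapter I, Theorem 11) in the following form. Let $\psi$ be holomorphic on $|\omega|\le11$, with $\psi(0)=1$ and $|\psi|\le\exp\Gamma$, and let $0<\varepsilon<1$. Then

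$$\ln|\psi(\omega)|\ge-\big(4+\ln(1/\varepsilon)\big)\Gamma$$

for all $|\omega|\le2$ outside a family of discs whose radii sum to at most $8\varepsilon$.

Fix $\bar\mu$, and let $\pi$ be an admissible string of $k$ steps. Let $u_k(\zeta)$ be the result of applying (2.4), with parameters $\pi$, to the starting point $\zeta$. Define

$$F_\pi(\zeta)=\langle u_k(\zeta),f\rangle/\|f\| .$$

By Lemma 2.5(b), $F_\pi$ is holomorphic and $|F_\pi|\le1$ on $\|\zeta\|_*\le13$. By Lemma 2.6, $|F_\pi(\zeta^\circ)|\ge\exp(-\Gamma(\pi))$.

Let $\mathcal B$ be the unit ball of $\|\cdot\|_*$ in the real space $\mathbf R\times L\times(L^\perp\cap e^\perp)$. It contains $\zeta^\circ$, because $\langle g,e\rangle=\langle f,g\rangle-\langle f,e\rangle=0$.

For each direction $\zeta'$ in this space with $\|\zeta'\|_*=1$, apply Cartan's estimate to

$$\psi(\omega)=F_\pi(\zeta^\circ+\omega\zeta')/F_\pi(\zeta^\circ).$$

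The excluded values of $\omega\in[0,2]$ have total length at most $16\varepsilon$. Integrating in polar coordinates about $\zeta^\circ$ gives

$$\operatorname{vol}\Big\{\zeta\in\mathcal B:\ \ln|F_\pi(\zeta)|<-\big(5+\ln(1/\varepsilon)\big)\Gamma(\pi)\Big\}\le C\varepsilon\operatorname{vol}\mathcal B . \tag{2.12}$$

Now restrict attention to strings of encoded pairs, and let $\ell(\pi)$ be the total length of their code words. In (2.12) take $\varepsilon=2^{-k-\ell(\pi)}$. By Kraft's inequality, the numbers $2^{-\ell(\pi)}$ sum to at most $1$ over the strings of $k$ steps. So the volumes in (2.12) have a finite sum over all $k$ and $\pi$.

By the Borel–Cantelli lemma, the points of $\mathcal B$ that lie in infinitely many of these sets form a null set. Let $\mathcal E$ be the union of these null sets over $\bar\mu=2^{-i}\eta$, $i\ge0$.

Consider first a run that satisfies A2, has $|\zeta_k|\le\eta$ for all $k$, and starts outside $\mathcal E$. Choose $\bar\mu=2^{-i}\eta$ with $\bar\mu/2<\mu_0\le\bar\mu$. Every initial string $\pi_k$ of the run is admissible for $\bar\mu$. Hence, for all large $k$,

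$$\ln(1/\|u_k\|)\le\big(5+k+\ell(\pi_k)\big)\Gamma(\pi_k).$$

Put $\varphi_k=N(\pi_k)/k$. By A2, (2.2) and the uniform continuity of $\Psi$ on $[0,2]$,

$$\ln\frac1{\|z^k-z^w\|}\le\exp\big(k\Psi(\varphi_k)+o(k)\big). \tag{2.13}$$

On the other hand, a centering step has $\rho\ge\theta>\frac12$, so it adds less than $1$ to $\ln(1/\mu)$. By Lemma 2.5(a), any other step at most doubles $\ln(1/\mu)$. Therefore

$$\ln(1/\mu_k)\le2^{(1-\varphi_k)k}\big(\ln(1/\mu_0)+k\big). \tag{2.14}$$

From (2.14) we get $\limsup\varphi_k\le1-\log_2p$. Then (2.13) gives $q\le\Phi(p)$. Since $\Phi$ is nonincreasing and fixes $\sqrt[3]4$, we have $\min\{p,\Phi(p)\}\le\sqrt[3]4$.

If $p=2$, then $q\le\Phi(2)=1$. If $\mu_{k+1}/\mu_k\to0$, then there are only finitely many centering steps. In that case $\varphi_k\to0$, and (2.13) again gives $q=1$. This proves statement 4 under the second alternative of A3.

It remains to treat damped runs from distant starting points. For fixed $(\sigma,\alpha)$, a step is a rational map on $\mathcal A$. In the coordinates (2.4), its derivative at $\zeta=0$ is block triangular, with diagonal blocks $\rho$, $(1-\theta)I$ and $(1-\lambda)I$. These are nonsingular when $\alpha<1$.

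The Jacobian determinant of a damped step is therefore a rational function that is not identically zero. So the step is a local diffeomorphism outside a null set, and preimages of null sets are null.

There are only countably many finite strings of encoded pairs. Hence, from almost every $z^0$, no run with damped, encoded steps ever meets $\mathcal E$. Under A1, such a run satisfies $|\zeta_k|\le\eta$ from some index on, and the preceding argument applies from that index. □

## 3 Concluding Remarks

Under A1–A3, Theorem 2.2 decides whether the center lowers the attainable order on each program whose path is not a half-line. The decision depends on the cells, and not on the values of the weights. With one bounded cell, $(1+o(1))\log_2\ln(1/\varepsilon)$ Newton steps bring the iterates within $\varepsilon$ of the center, as many as are needed to reduce the gap to $\varepsilon$. With more than one, (2.13) and (2.14) show that the optimal count for the center is $(\frac32+o(1))\log_2\ln(1/\varepsilon)$ from almost every starting point.

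Both cases occur. There is one bounded cell when $\mathcal S$ is a simplex or a product of simplices, provided that every hyperplane removed in forming the cells defines a facet. On the other hand, a simple series-parallel matroid of rank $j$ has at most $2j-1$ elements. So there is a second bounded cell whenever more than $2\dim\mathcal S$ distinct hyperplanes occur. When $\mathcal S$ is an edge, a single redundant constraint can lower the best order from $2$ to $\sqrt[3]4$.

Neither A2 nor the words "almost every" can be removed from statement 4. Take $w=e$ and minimize $x_4$ subject to

$$x_1+x_2+x_3=3,\qquad5x_1-4x_2-x_3=0,\qquad x_4+x_5=1,\qquad x\ge0 .$$

There are two bounded cells. In the first three coordinates we may take $f=\frac79(1,2,-3)$ and $g=\frac7{10}(-5,4,1)$. Write the first three entries of $x$ as $e+sf$, and those of $y$ as $\tilde\mu(e+tg)$. Substitution in the Newton equation gives

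$$s^+=s-\frac{\theta\mu}{\tilde\mu}\cdot\frac{s(1+s)}{1+s+t}.$$

If $s=0$, it remains zero, and Algorithm 2 with $\varphi=0$ has $q=2$. Moreover, there is an open set of points near the path, with $\tilde\mu$ slightly below $\mu$, from which one damped step with an exactly tuned real $\theta$ gives $s^+=0$.

The limits proved here concern Algorithm 1. A method that identifies $I_x$ and $I_y$ may leave this framework and apply Newton's method directly on the solution set, with quadratic convergence. Within the framework, we have not treated runs that keep returning to a fixed relative distance from the path, as Mizuno–Todd–Ye predictor steps do. Nor have we treated runs that contain full steps and visit points far from the center. It remains open whether statement 4 holds without A3 when the condition $\delta(z^k)\to0$ is replaced by membership in a wide neighborhood.
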